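# The Cost of a Nondecreasing Penalty Parameter in the Celis-Dennis-Tapia Trust Region Algorithm on Nondegenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the penalty parameter of El-Alem's version of the Celis-Dennis-Tapia algorithm can become on one fixed problem, and how many iterations this costs. We assume a Cauchy fraction less than one, bounded model Hessians, and iterates in a compact set on which the constraint gradients are independent. With stopping tolerance $\epsilon$, the penalty parameter is $O(\epsilon^{-2})$. If the stationary points are nondegenerate and have distinct objective values, the number of iterations is $O(\epsilon^{-2/3})$, uniformly in the starting point. Both orders are attained on every such problem that has a local maximizer, interior to the compact set, at which the constraints satisfy a curvature condition. This requires only that the first model Hessian be positive definite and that the first multiplier differ from that of the maximizer. A linear function on a sphere is an example. A rule that occasionally halves the penalty parameter reduces the upper bound to $O(\log^4(1/\epsilon))$ for small $\epsilon$.

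**Key words.** Trust region, Celis-Dennis-Tapia algorithm, penalty parameter, augmented Lagrangian, worst-case complexity.

**Abbreviated title.** The cost of a nondecreasing penalty parameter.

**AMS subject classification.** 65K05, 90C55, 90C60

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{EQ}$$

where $f:R^n\to R$, $h:R^n\to R^m$ and $1\le m<n$. Its Lagrangian and augmented Lagrangian are

$$l(x,\lambda)=f(x)+\lambda^Th(x),\qquad \Phi(x,\lambda;r)=l(x,\lambda)+r\|h(x)\|^2 .$$

Let $A=\nabla h$ be the $n\times m$ matrix of constraint gradients. Where it has full rank, put

$$A^+=(A^TA)^{-1}A^T,\qquad \mu=-A^+\nabla f,\qquad g=\nabla f+A\mu,\qquad \chi=\|g\|+\|h\| .$$

Thus $\mu$ is the least-squares multiplier, $g$ is the projected gradient, and $x$ is stationary exactly when $\chi(x)=0$.

The algorithm of Celis, Dennis, and Tapia (1985), in the form analyzed by El-Alem (1988), first tries the subproblem

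$$\text{minimize } \nabla_xl(x_k,\lambda_k)^Ts+\tfrac12s^TB_ks\quad\text{subject to } h_k+A_k^Ts=0 . \tag{QP}$$

If this has no solution in the trust region, the same objective is minimized subject to

$$\|s\|\le\Delta_k,\qquad \|h_k+A_k^Ts\|\le(1-\tau)\|h_k\|+\tau\|h_k+A_k^Ts_k^{cp}\| . \tag{CDT}$$

Here $s_k^{cp}$ minimizes $\|h_k+A_k^Ts\|$ along $-A_kh_k$ within the trust region. Steps are tested with $\Phi$, and the algorithm stops when $\chi(x_k)<\epsilon$.

El-Alem's rule for $r$ is designed to keep it small, because experiments had linked efficiency to a small penalty parameter. His bound on $r$ (Lemma 7.4 of his report), however, depends on $\epsilon$. We ask: *on one fixed, well-behaved problem, how large can the algorithm make its own penalty parameter, and what does that cost?*

Under the assumptions of Section 3, the worst cases over starting points are a penalty parameter of order $\epsilon^{-2}$ and a number of iterations of order $\epsilon^{-2/3}$.

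The lower bounds come from a feature that separates this algorithm from that of Powell and Yuan (1991). To save a factorization, $\lambda_k$ is computed at the previous iterate, so it differs from $\mu(x_k)$. The predicted reduction therefore contains the term $(\lambda_k-\mu_k)^Th_k$. At a point with $\|g\|\approx t$ and $\|h\|\approx t^2$, this term can raise $r$ to order $t^{-2}$ in one iteration. If the nearby stationary point is not a minimizer, the algorithm may still have far to travel, and $r$ never decreases.

It has long been observed that a large penalty parameter forces short steps. This motivated the rules of El-Alem (1995), Gomes, Maciel, and Martínez (1999), and Curtis and Nocedal (2008), which allow it to decrease. The cube-root scaling of straight steps in a curved valley of *given* stiffness is also a familiar estimate, and we do not claim it as new. Here the problem has no large parameter, and the stiffness is produced by the algorithm.

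For related methods whose penalty parameter is bounded independently of $\epsilon$, Curtis, O'Neill, and Robinson (2024) and Goyens, Eftekhari, and Boumal (2024) prove $O(\epsilon^{-2})$ iteration bounds without assuming nondegeneracy. For a feasible trust-region method on strict saddle problems, Goyens and Royer (2024) obtain bounds that depend only logarithmically on the tolerance. Lower bounds such as those of Cartis, Gould, and Toint (2010) use specially constructed functions. We know of no earlier result that gives an exact polynomial order for a successive quadratic programming method on each member of a broad class of fixed nondegenerate problems.

Section 2 describes the algorithm, Section 3 lists the assumptions, and Section 4 states the results. Sections 5 and 6 estimate the model decrease, the radius and the penalty parameter. Sections 7 and 8 prove the upper and lower bounds, and Section 9 concludes.

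**Notation.** Norms are Euclidean, and a subscript $k$ denotes evaluation at $x_k$. We omit it when only one iteration is involved. The trial step is $s_k$. Its components in the range of $A_k$ and in the null space of $A_k^T$ are $s_k^n$ and $s_k^t$. We take $0<\epsilon\le1/3$ and write

$$e_k=\lambda_k-\mu_k,\qquad u_k=h_k+A_k^Ts_k,\qquad V_k=\|h_k\|^2-\|u_k\|^2,\qquad L=\log(1/\epsilon).$$

## 2. Description of the Algorithm

The parameters satisfy

$$0<\tau<1,\quad \rho>0,\quad 0<\eta_1<\eta_2<1,\quad 0<\alpha_1\le\alpha_2<1<\alpha_3,\quad 0<\Delta_0\le\Delta_* .$$

The initial penalty parameter is $r_{-1}=1$. If $\chi_k<\epsilon$, the algorithm stops. Otherwise iteration $k$ consists of the next three schemes, which are El-Alem's.

**Scheme 2.1. The Trial Step.** If (QP) has a solution of norm at most $\Delta_k$, let $s_k$ be such a solution. Otherwise let $s_k$ solve (CDT). Set

$$\hat\lambda_k=\mu_k-A_k^+B_ks_k .$$

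In the first case this is the multiplier of (QP).

**Scheme 2.2. The Penalty Parameter.** Let

$$q_k=-\nabla_xl(x_k,\lambda_k)^Ts_k-\tfrac12s_k^TB_ks_k-(\hat\lambda_k-\lambda_k)^Tu_k .$$

If $q_k+\frac12r_{k-1}V_k\ge0$, set $r_k=r_{k-1}$. Otherwise set $r_k=\rho-2q_k/V_k$.

The predicted and actual reductions are

$$Pred_k=q_k+r_kV_k,\qquad Ared_k=\Phi(x_k,\lambda_k;r_k)-\Phi(x_k+s_k,\hat\lambda_k;r_k).$$

If $h_k\neq0$ then $V_k>0$, and if $h_k=0$ then $q_k>0$. Hence

$$r_k\ge r_{k-1},\qquad Pred_k>0,\qquad Pred_k\ge\tfrac12r_kV_k . \tag{2.1}$$

**Scheme 2.3. The Test and the Radius.** If $Ared_k<\eta_1Pred_k$, the step is *rejected*. Then $x$, $\lambda$ and $B$ are unchanged, and $\Delta_{k+1}\in[\alpha_1\|s_k\|,\alpha_2\|s_k\|]$.

Otherwise the step is *accepted*. Then $(x_{k+1},\lambda_{k+1})=(x_k+s_k,\hat\lambda_k)$, a symmetric matrix $B_{k+1}$ is chosen, and

$$\Delta_{k+1}=\begin{cases}\min[\Delta_k,\alpha_3\|s_k\|]&\text{if } Ared_k<\eta_2Pred_k,\\ \min[\Delta_*,\max(\Delta_k,\alpha_3\|s_k\|)]&\text{otherwise.}\end{cases}$$

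In the last case the iteration is *very successful*.

The following addition is used only in Theorem 4.5.

**Scheme 2.4. Halving the Penalty Parameter.** After an accepted iteration $k$, let $G$ be the total actual reduction of the accepted steps since the last restart, or since the start if there has been none. If $r_k\ge2$ and $r_kG\ge L$, restart from $(x_{k+1},\lambda_{k+1})$ with penalty parameter $r_k/2$ and radius $\Delta_*$.

## 3. The Assumptions

Throughout, $f$ and $h$ are twice continuously differentiable on $R^n$. At a stationary point $x_*$, where $A_*=A(x_*)$ has full rank, write $\mu_*=\mu(x_*)$ and $H=\nabla_x^2l(x_*,\mu_*)$. Let the columns of $Z$ be an orthonormal basis of the null space of $A_*^T$. The point is *nondegenerate* if $Z^THZ$ is nonsingular.

1) $\Omega$ is a compact set on which $A$ has full column rank.

2) $\|B_k\|\le b$ for all $k$, where $b>0$.

3) $\Omega$ contains a stationary point. All stationary points in $\Omega$ are nondegenerate, and no two have the same value of $f$.

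A *run of length $N$ in $\Omega$* consists of iterations $0,\dots,N-1$ with $x_k\in\Omega$ and $\chi_k\ge\epsilon$ for all $k<N$.

For the lower bound, we say that the constraints are *curved at $x_*$* if every $v$ with $A_*^Tv=0$ and $0<\|v\|\le\Delta_*$ satisfies

$$h(x_*+v)\ne0\qquad\text{and}\qquad \big(v^T\nabla^2h_i(x_*)v\big)_{i=1}^m\ne0 . \tag{3.1}$$

This holds if some linear combination of the $h_i$ has a positive definite Hessian everywhere. The usual equations for spheres, ellipsoids and matrices with orthonormal columns have this property.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem, $\Omega$, $b$, the parameters of Section 2, and a bound on $\|\lambda_0\|$. They do not depend on $\epsilon$, $x_0$, $k$, or the choices that the schemes leave open.

## 4. The Main Results

**Theorem 4.1.** *Under Assumptions 1 and 2, if a run in $\Omega$ increases the penalty parameter at iteration $k$, then $r_k\le C\chi_k^{-2}$. In particular, $r_k\le C\epsilon^{-2}$ throughout the run.*

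**Theorem 4.2.** *Under Assumptions 1–3, the length $N$ of every run in $\Omega$ satisfies*

$$N\le C\big(r_{N-1}^{1/3}+L^3\big),\qquad\text{and hence}\qquad N\le C\epsilon^{-2/3}.$$

Thus a run much longer than $L^3$ must have a large penalty parameter. The next theorem shows that such runs occur. Its hypothesis on $B_k$ allows exact Hessians.

**Theorem 4.3.** *Let $x_*$ be a nondegenerate stationary point, and fix $\lambda_0\ne\mu_*$. Suppose that $\|B_k\|\le b(1+\|\lambda_k\|)$, and that $B_0$ is positive definite on the null space of $A_0^T$, uniformly for $x_0$ near $x_*$. For all small $t>0$ there is an open set $E_t$, of volume at least $ct^{n+m}$ and within distance $Ct$ of $x_*$, such that the following hold for $x_0\in E_t$ and $\epsilon\le ct$.*

*(a) $r_0\ge ct^{-2}$.*

*(b) If the constraints are curved at $x_*$ and $U$ is a fixed, sufficiently small closed ball about $x_*$, then every iterate with $k\le ct^{-2/3}$ lies in $U$.*

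*(c) If in addition $x_*$ is a local maximizer of $f$ on the feasible set, the algorithm does not stop at any $k\le ct^{-2/3}$.*

*Here the constants may also depend on $\lambda_0$, $U$ and the lower bound for $B_0$.*

**Corollary 4.4.** *Let Assumptions 1 and 3 hold, and let the constraints be curved at a local maximizer $x_*$ in the interior of $\Omega$. Fix $\lambda_0\neq\mu_*$, a positive definite $B_0$, and any rule for the later matrices that satisfies Assumption 2. For small $\epsilon$, the greatest length $N(\epsilon)$ of a run in $\Omega$ satisfies*

$$c\,\epsilon^{-2/3}\le N(\epsilon)\le C\epsilon^{-2/3},$$

*and the supremum of the penalty parameters in such runs lies between $c\epsilon^{-2}$ and $C\epsilon^{-2}$.*

Every nonempty compact feasible set has a maximizer. For example, the corollary applies to

$$f(x)=x_n,\qquad h(x)=\|x\|^2-1,\qquad \Omega=\{1/2\le\|x\|\le2\},$$

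with $\lambda_0=0$ and $B_k=I$. On the same problem, Theorem 4.3 applies with $\lambda_0=1/2$ and exact Hessians throughout. Example 8.3 shows that neither a poor $\lambda_0$ nor a start near a stationary point is necessary.

**Theorem 4.5.** *Let Assumptions 1–3 hold and add Scheme 2.4. For all sufficiently small $\epsilon$, every run in $\Omega$ has length at most $CL^4$, counting the iterations of all restarts.*

## 5. The Decrease in the Model

In this section and the next, Assumptions 1 and 2 hold and $k$ is an iteration of a run in $\Omega$. We allow any $r_{-1}\ge1$ and any initial radius in $[\Delta_0,\Delta_*]$. The constants do not depend on these choices.

All trial points lie in a fixed bounded set, and all multipliers are bounded. The functions $\mu$, $g$ and $\chi$ are Lipschitz continuous on $\Omega$. Define

$$D_k(s)=-g_k^Ts-\tfrac12s^TB_ks,\qquad D_k=D_k(s_k),\qquad \sigma_k=\min[\chi_k,\Delta_k],\qquad p_k=\|s_k\|+\|e_k\| .$$

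The first lemma collects versions of El-Alem's Lemmas 6.1, 6.3, 6.6 and 6.8.

**Lemma 5.1.** *At every iteration,*

$$q=D+e^Th+(A^+Bs)^Tu, \tag{5.1}$$

$$\|h\|-\|u\|\ge c\min[\|h\|,\Delta],\qquad \|s^n\|\le C\|h\|, \tag{5.2}$$

$$|Ared-Pred|\le C\|s\|^2\big(1+r\|h\|+r\|s\|^2\big). \tag{5.3}$$

*If $j$ is the last accepted iteration before $k$, then $\|e_k\|\le C\|s_j\|$. If $k=0$ or iteration $k-1$ was accepted, then $p_k\le C\Delta_k$.*

**Proof.** Substituting $\nabla_xl=g+Ae$ and $\hat\lambda-\lambda=-A^+Bs-e$ in the definition of $q$ gives (5.1).

The standard Cauchy estimate is

$$\|h\|^2-\|h+A^Ts^{cp}\|^2\ge\|Ah\|\min[\Delta,\|Ah\|/\|A\|^2].$$

With Assumption 1, it gives the first part of (5.2) for a CDT step. For a QP step, $u=0$. The second part follows from $s^n=(A^+)^T(u-h)$.

Let $\zeta=h(x+s)-u$, so that $\|\zeta\|\le C\|s\|^2$. Then

$$Pred-Ared=f(x+s)-f-\nabla f^Ts-\tfrac12s^TBs+\hat\lambda^T\zeta+r(2u^T\zeta+\|\zeta\|^2),$$

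which gives (5.3).

Finally, $e_k=\mu_j-\mu(x_j+s_j)-A_j^+B_js_j$. The last claim follows because $\Delta_{j+1}\ge\|s_j\|$ after an accepted step, and because $\|e_0\|\le C$. ■

**Lemma 5.2.** *At every iteration,*

$$\|h\|\le C\|s\|,\qquad V\ge c\|h\|^2,\qquad Pred\ge cr\|h\|^2 . \tag{5.4}$$

*Moreover, either $\|s\|=\Delta$ or $\|s\|\ge c\chi$. In particular, $\|s\|\ge c\sigma$.*

**Proof.** We first show by induction that $\Delta_k\ge c\|h_k\|$. This holds at $k=0$ because $h$ is bounded on $\Omega$. Fix a small $c_0\in(0,1)$.

Suppose that $\|s_k\|\le c_0\|h_k\|$. By (2.1), (5.2) and (5.3),

$$Pred\ge cr\|h\|\|s\|,\qquad |Ared-Pred|\le Cr\|s\|^2,\qquad \|h(x+s)\|\le\|h\|-c\|s\|+C\|s\|^2 .$$

For small $c_0$ the iteration is therefore very successful, with $\Delta_{k+1}\ge\Delta_k$ and $\|h_{k+1}\|\le\|h_k\|$.

If instead $\|s_k\|>c_0\|h_k\|$, then $\|h_{k+1}\|\le C\|s_k\|$ and $\Delta_{k+1}\ge\alpha_1\|s_k\|$. This completes the induction.

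Now (5.2) gives $\|A^Ts\|\ge\|h\|-\|u\|\ge c\|h\|$, and (5.4) follows.

If $\|s\|<\Delta$, small changes of $s^t$ are feasible in the subproblem, so the tangential part of $g+Bs$ vanishes. Then $\|g\|\le b\|s\|$, and so $\chi\le C\|s\|$. ■

**Lemma 5.3.** *There is a constant $K$ such that, at every iteration,*

$$D\ge c\chi\sigma-C\sigma\|h\|\qquad\text{if }\Delta\ge K\|h\|, \tag{5.5}$$

$$q\ge c\chi\sigma-Cp\|h\|, \tag{5.6}$$

$$Pred\ge c\chi\sigma\min\big[1,\ r\chi\sigma/p^2\big]. \tag{5.7}$$

**Proof.** Let $v=s^n$ if $s$ is a QP step or if $\|s^n\|\le\tau\Delta$. Otherwise let $v=\tau s^{cp}$. In both cases $v$ is in the range of $A$ and $\|h+A^Tv\|\le\|h\|$, so $\|v\|\le C\|h\|$. By (5.2), the first choice applies when $\Delta\ge K\|h\|$ for a suitable $K$.

Put $\kappa=\min[\sqrt{1-\tau^2},1/b]$ and $w=-\kappa\sigma g/\chi$. The vectors $v$ and $w$ are orthogonal, and $v+w$ is feasible for the subproblem that $s$ solves. For $v=\tau s^{cp}$ this uses the convexity of the norm. The subproblem objective is $e^TA^Ts-D(s)$, so

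$$D\ge D(v+w)+e^TA^T(s-v).$$

The last term vanishes if $v=s^n$, and it is always at least $-C\|e\|\|h\|$. Since $\|g\|^2\ge\chi^2-2\chi\|h\|$ and $\|h\|\le C\sigma$,

$$D(v+w)\ge\kappa\sigma(\chi-2\|h\|)-\tfrac b2(\|v\|^2+\kappa^2\sigma^2)\ge\tfrac\kappa2\chi\sigma-C\sigma\|h\| .$$

This proves (5.5). With (5.1) and $\sigma\le C\|s\|$, it also proves (5.6).

If the negative term in (5.6) is at most half the positive term in size, then $Pred\ge q\ge c\chi\sigma$. Otherwise $\|h\|\ge c\chi\sigma/p$, and (5.4) gives $Pred\ge cr(\chi\sigma/p)^2$. This proves (5.7). ■

## 6. The Behavior of the Radius and the Penalty Parameter

We bound the radius below in terms of the current residual, by an induction in the manner of Powell (1984). The added difficulty is that $e^Th$ can cancel $D$ in (5.1), so a step with a very small radius need not succeed. We show that this cannot happen many times in succession.

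**Lemma 6.1.** *Let $\delta_k=\min[\chi_k,(\chi_k/r_k)^{1/3}]$. Then $\Delta_k\ge c\delta_k$.*

**Proof.** Fix a small $\gamma\in(0,1)$. In the argument below, $c$ and $C$ do not depend on $\gamma$. Call iteration $k$ *short* if $\Delta_k\le\gamma\delta_k$, and *exceptional* if it is short but not very successful. By Lemma 5.2, a short iteration has $\|s\|=\sigma=\Delta$.

At an exceptional iteration, (5.3) gives

$$(1-\eta_2)Pred\le C(\Delta^2+r\|h\|\Delta^2+r\Delta^4).$$

By (5.4), the middle term is at most $C(Pred\cdot r\Delta^4)^{1/2}$. Hence

$$Pred\le C(\Delta^2+r\Delta^4)\le C\gamma\chi\Delta . \tag{6.1}$$

*An exceptional iteration directly follows a rejection.* Otherwise $p\le C\Delta$ by Lemma 5.1, and (5.7) gives $Pred\ge c\chi\Delta$. This contradicts (6.1) for small $\gamma$.

*The number of consecutive exceptional iterations is at most a constant $N_0$.* By the previous paragraph, such iterations share the same $x$ and $\lambda$, and each radius is at most $\alpha_2$ times the preceding one. From (2.1) we have $|q|\le Pred$. Thus (5.1), (6.1) and $\|h\|\le C\Delta\le C\gamma\chi$ give

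$$|D+e^Th|\le C\gamma\chi\Delta .$$

If $\Delta\ge K\|h\|$, then $c\chi\Delta\le D\le C\chi\Delta$ by (5.5) and the definition of $D$. So, for small $\gamma$, each of these radii satisfies

$$c\,|e^Th|/\chi\le\Delta\le C\,|e^Th|/\chi\qquad\text{or}\qquad c\|h\|\le\Delta\le K\|h\| .$$

Both intervals are fixed along the string of iterations, and their endpoints have bounded ratio. The claim follows.

Now put $y_k=\Delta_k/\delta_k$. The function $\min[\chi,(\chi/r)^{1/3}]$ is 1-Lipschitz in $\chi$ and nonincreasing in $r$. Therefore $\delta_{k+1}\le\delta_k+C\|s_k\|$. At a short iteration this gives $\delta_{k+1}\le\alpha_3\delta_k$ if $\gamma$ is small. There are three cases.

- If $k$ is not short, then $\|s_k\|\ge c\gamma\delta_k$ and $\Delta_{k+1}\ge\alpha_1\|s_k\|$. So $y_{k+1}\ge\gamma_1$ for a constant $\gamma_1>0$.
- If $k$ is short and very successful, then $\Delta_{k+1}=\alpha_3\Delta_k$ for small $\gamma$. So $y_{k+1}\ge y_k$.
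- If $k$ is exceptional, then $y_{k+1}\ge(\alpha_1/\alpha_3)y_k$.

A maximal string of exceptional iterations is preceded by a rejected iteration that is not exceptional, and hence not short. It follows that

$$y_k\ge\min\big[y_0,\ \gamma_1(\alpha_1/\alpha_3)^{N_0}\big].$$

Finally, $y_0\ge\Delta_0/\max_\Omega\chi$. ■

**Lemma 6.2.** *If $r_k>r_{k-1}$, then $r_k\|h_k\|\le C$ and $r_k\chi_k^2\le C$.*

**Proof.** Here $q<0$. Since $p$ is bounded, (5.6) gives $\chi\sigma\le C\|h\|$ and $-q\le C\|h\|$. By (5.4),

$$r=\rho-2q/V\le C/\|h\| .$$

Hence $r\chi\sigma\le C$. On the other hand, Lemma 6.1 gives

$$r\chi\sigma\ge c\,r\chi\delta=c\min\big[r\chi^2,(r\chi^2)^{2/3}\big].$$

So $r\chi^2\le C$. ■

This proves Theorem 4.1. It also gives a quantity that decreases even when the penalty parameter grows. Let $a_k=Ared_k$ at accepted iterations and $a_k=0$ at the others.

**Lemma 6.3.** *There is a constant $\Gamma>0$ such that $\Psi(x,\lambda;r)=\Phi(x,\lambda;r)+\Gamma/r$ and $\Psi_k=\Psi(x_k,\lambda_k;r_{k-1})$ satisfy*

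$$\Psi_{k+1}+a_k=\Psi(x_k,\lambda_k;r_k)\le\Psi_k .$$

**Proof.** The equality is the definition of $a_k$. If $r_k>r_{k-1}$, Lemma 6.2 gives $\|h_k\|^2\le\Gamma/r_k^2$ for a suitable $\Gamma$. Therefore

$$(r_k-r_{k-1})\|h_k\|^2\le\Gamma\,(1/r_{k-1}-1/r_k),$$

which is the inequality. ■

## 7. The Upper Bounds

At a nondegenerate stationary point $x_*$, the map

$$x\mapsto\big(Z^Tg(x),h(x)\big) \tag{7.1}$$

has the nonsingular derivative $v\mapsto(Z^THv,A_*^Tv)$. It is therefore a local diffeomorphism, and $\|x-x_*\|\le C\chi(x)$ near $x_*$. Also, the function

$$F(x)=l(x,\mu(x))=l(x,\mu_*)+(\mu(x)-\mu_*)^Th(x)$$

satisfies $|F(x)-f(x_*)|\le C\|x-x_*\|^2$.

For the rest of this section, Assumptions 1–3 hold. The set $X$ of stationary points in $\Omega$ is then finite, and compactness gives $\operatorname{dist}(x,X)\le C\chi(x)$ on $\Omega$. Let $S=f(X)$. Since $\Phi(x_k,\lambda_k;R)=F_k+e_k^Th_k+R\|h_k\|^2$, every $R\ge1$ satisfies

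$$\operatorname{dist}\big(\Phi(x_k,\lambda_k;R),S\big)\le C\big(\chi_k^2+R\|h_k\|^2+\|e_k\|^2/R\big). \tag{7.2}$$

In the next two lemmas we allow any $r_{-1}\ge1$ such that

$$r_{-1}\le C\epsilon^{-2}\qquad\text{and}\qquad \Psi_0\le C. \tag{7.3}$$

Then $r_k\le C\epsilon^{-2}$ throughout the run. Since $\Psi_k$ is bounded below, Lemma 6.3 gives $\sum a_k\le C$.

The subscript $j$ will number the *accepted* iterations consecutively, so that $x_{j+1}=x_j+s_j$. By (5.4), there is a constant $\omega\in(0,1)$ with

$$a_j\ge2\omega\,r_j\|h_j\|^2 . \tag{7.4}$$

**Lemma 7.1.** *There is a constant $C_1$ such that*

$$p_j\le C_1(\chi_{j-1}+\chi_j+\chi_{j+1})$$

*for all but at most $C$ indices $j$.*

**Proof.** Discard the first and last indices. By Lemma 5.1, it suffices to show that $\|s_j\|\le C(\chi_j+\chi_{j+1})$ with a bounded number of exceptions.

This inequality holds if $x_j$ and $x_{j+1}$ have a common nearest point in $X$. It also holds if $\chi_j+\chi_{j+1}$ exceeds a fixed small constant, because $\|s_j\|\le\Delta_*$.

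In the remaining case, the two iterates are close to stationary points with different values of $f$. Then

$$c\le|l(x_j,\lambda_j)-l(x_{j+1},\lambda_{j+1})|\le a_j+r_j\|h_j\|^2+r_j\|h_{j+1}\|^2\le C(a_j+a_{j+1}).$$

Since $\sum a_j\le C$, this occurs a bounded number of times. ■

For $R=(1+\omega)^i$, $i\ge0$, the *stage $R$* consists of the indices $j$ with $R\le r_j<(1+\omega)R$. Call an index of this stage *outer* if $R\chi_j^2\ge1$, and *inner* otherwise.

**Lemma 7.2.** *Stage $R$ has at most $CR^{1/3}$ outer indices, and each of them satisfies $a_j\ge c/R$. It has at most $CL^2$ inner indices.*

**Proof.** Put $\phi_j=\Phi(x_j,\lambda_j;R)$ and $d_j=\operatorname{dist}(\phi_j,S)$. These are bounded within the stage, by (7.3) and Lemma 6.3. By (7.4),

$$\phi_j-\phi_{j+1}=a_j-(r_j-R)(\|h_j\|^2-\|h_{j+1}\|^2)\ge a_j/2 .$$

Consequently, for any $d,a>0$,

$$\#\{j \text{ in the stage}:\ d_j\le d,\ a_j\ge a\}\le|S|\,(1+4d/a). \tag{7.5}$$

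*Outer indices.* Lemma 6.1 gives $\chi_j\sigma_j\ge c\chi_j^{4/3}R^{-1/3}\ge c/R$. Since $p_j$ is bounded, (5.7) yields

$$a_j\ge c\chi_j^{4/3}R^{-1/3}\ge c/R . \tag{7.6}$$

By (7.2), (7.4) and (7.6),

$$\max[d_j,1/R]\le C(\chi_j^2+a_j)\le CR^{1/2}a_j^{3/2}.$$

Let $d=2^i/R$ with $i\ge0$. An outer index with $d/2<\max[d_j,1/R]\le d$ has $a_j\ge cR^{-1/3}d^{2/3}$. By (7.5), there are at most $C(Rd)^{1/3}$ such indices. Summing over the values $d\le C$ gives $CR^{1/3}$.

*Inner indices.* Here $\sigma_j\ge c\chi_j$, so (5.7), (7.2) and (7.4) give

$$a_j\ge c\chi_j^2\min[1,\chi_j^2/p_j^2],\qquad d_j\le C_2(1/R+a_j) \tag{7.7}$$

for a constant $C_2$. Together with (7.6), this shows that every index of the stage has $a_j\ge c\epsilon^4$.

Call $j$ *productive* if $a_j\ge\beta d_j$. We choose the constant $\beta>0$ so small that the following indices are productive:

- inner indices with $p_j\le5C_1\chi_j$, using (7.2), (7.4) and (7.7);
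- inner indices with $d_j>2C_2/R$, using (7.7);
- outer indices with $d_j\le2C_2/R$, using (7.6).

Apply (7.5) to the range $d_j\le\epsilon^4$ and to each dyadic range above it. This shows that there are at most $CL$ productive indices.

Let $J$ be the set of indices of the stage with $d_j\le2C_2/R$. Because $\phi_j$ decreases, $J$ is a union of at most $|S|$ intervals of integers. Every unproductive inner index lies in $J$, and every unproductive index in $J$ has $p_j>5C_1\chi_j$. Apart from the exceptions in Lemma 7.1, such an index satisfies

$$\max[\chi_{j-1},\chi_{j+1}]>2\chi_j . \tag{7.8}$$

Consider a string of consecutive indices satisfying (7.8). Once $\chi_{j+1}>2\chi_j$, the residual must more than double at every later index of the string. Before that point, it more than halves from each index to the next. Since $\epsilon\le\chi_j\le C$, the string has length at most $CL$.

Removing the productive indices and the exceptions splits $J$ into at most $CL$ such strings. Hence there are at most $CL^2$ inner indices. ■

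**Proof of Theorem 4.2.** Condition (7.3) holds because $r_{-1}=1$. There are at most $CL$ stages, and their values $R$ form a geometric sequence bounded by $r_{N-1}$. By Lemma 7.2, the number $N_a$ of accepted iterations satisfies

$$N_a\le C\big(r_{N-1}^{1/3}+L^3\big).$$

Rejections are counted in the usual way; see Gratton, Sartenaer, and Toint (2008). Lemma 6.1 and $r_k\le C\epsilon^{-2}$ give $\Delta_k\ge c\epsilon$. An acceptance multiplies the radius by at most $\alpha_3$, and a rejection multiplies it by at most $\alpha_2<1$. Therefore

$$N\le C(N_a+L). \tag{7.9}$$

The first bound follows, and Theorem 4.1 gives the second. ■

**Proof of Theorem 4.5.** The restarts divide the run into *segments*. Each segment is a run of the original algorithm, with a uniformly bounded initial multiplier, an initial penalty parameter at least one, and an initial radius in $[\Delta_0,\Delta_*]$. Sections 5 and 6 therefore apply to all segments with the same constants. In particular, $r_k\le C\epsilon^{-2}$ throughout. Take $\epsilon$ so small that $L\ge2\Gamma$.

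Let $\Psi^{(i)}$ be the value of $\Psi$ at the start of segment $i$. Suppose that this segment ends with a restart, and let $R_i$ be its last penalty parameter. By Lemma 6.3 and Scheme 2.4, $\Psi$ decreases by at least $L/R_i$ during the segment. Halving the penalty parameter raises $\Psi$ by at most $\Gamma/R_i$. Hence

$$\Psi^{(i)}-\Psi^{(i+1)}\ge\Gamma/R_i . \tag{7.10}$$

It follows that every segment satisfies (7.3).

Suppose further that segment $i$ contains an increase of the penalty parameter, and let $k$ be the last one. By Lemma 6.2 and (7.2), the number $\Psi(x_k,\lambda_k;R_i)$ is within $C/R_i$ of $S$. It also lies between $\Psi^{(i+1)}-\Gamma/R_i$ and $\Psi^{(i)}$. So the interval $[\Psi^{(i+1)},\Psi^{(i)}]$ comes within $C/R_i$ of $S$.

These intervals have disjoint interiors, and their lengths satisfy (7.10). Thus each dyadic range of $R_i$ accounts for a bounded number of such segments. In total, at most $CL$ segments contain an increase, and each of them has at most $CL$ stages.

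Because every restart halves $r$, at most $CL$ consecutive segments contain no increase. Each such segment has at most one stage. Altogether there are at most $CL^2$ segments and at most $CL^2$ stages.

Each stage has at most $CL^2$ inner indices. It also has at most $CL$ outer indices. For $R<2$ this follows from Lemma 7.2. For $R\ge2$, each outer index adds at least $c/R$ to $G$, and a restart occurs once $G\ge L/R$.

Summing over the stages, and applying (7.9) to each segment, gives the bound $CL^4$. ■

## 8. The Lower Bound

In the next two lemmas, $x_*$ is a nondegenerate stationary point at which the constraints are curved. The set $U$ is a sufficiently small closed ball about $x_*$, and $f_*=f(x_*)$.

**Lemma 8.1.** *If $x\in U$, $\|s\|\le\Delta_*$ and $\|h(x)+A(x)^Ts\|\le\|h(x)\|$, then*

$$\|s\|^2\le C\big(\|h(x)\|+\|h(x+s)\|\big).$$

**Proof.** Otherwise there are $x_i\to x_*$ and admissible steps $s_i\ne0$ for which $h(x_i)$ and $h(x_i+s_i)$ are $o(\|s_i\|^2)$. Then $A(x_i)^Ts_i=o(\|s_i\|^2)$ as well.

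Pass to a subsequence with $s_i\to s$ and $s_i/\|s_i\|\to v$. We have $A_*^Tv=0$. If $s\ne0$, then $h(x_*+s)=0$. If $s=0$, Taylor's theorem shows that the Hessian form at $x_*$ of every component of $h$ vanishes on $v$. Both conclusions contradict (3.1). ■

**Lemma 8.2.** *Fix $\Lambda\ge1$. Suppose that $\|B_k\|\le b(1+\|\lambda_k\|)$, that $r_{-1}\ge1$, that the initial radius lies in $[\Delta_0,\Delta_*]$, and that*

$$\|\lambda_0\|\le\Lambda,\qquad \frac t\Lambda\le\|x_0-x_*\|\le\Lambda t,\qquad \|h_0\|\le\Lambda t^2,\qquad \frac1{\Lambda t^2}\le r_0\le\frac\Lambda{t^2}.$$

*Then, for small $t$ and $\epsilon\le ct$, conclusions (b) and (c) of Theorem 4.3 hold, with constants depending on $\Lambda$.*

**Proof.** We may assume that $\Lambda\ge1+\max_U\|\mu\|$.

Suppose that iterations $0,\dots,N-1$ have been performed with $x_k\in U$ and $\|\lambda_k\|\le\Lambda$. Sections 5 and 6 apply to them with $\Omega=U$. The hypotheses give $\Psi(x_0,\lambda_0;r_0)\le f_*+Ct^2$. Let $\sum'$ denote a sum over the accepted iterations $k<N$. By (5.4) and Lemma 6.3,

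$$c\,t^{-2}\sum\nolimits'\|h_k\|^2+\Psi_N\le f_*+Ct^2 . \tag{8.1}$$

Since $\Psi_N\ge r_0\|h_N\|^2-C$, we obtain $\sum'\|h_k\|^2+\|h_N\|^2\le Ct^2$. Each accepted step ends at $x_N$ or at the point where the next accepted step begins. Lemma 8.1 and Hölder's inequality therefore give

$$\sum\nolimits'\|s_k\|^4\le Ct^2,\qquad \|x_N-x_0\|\le CN^{3/4}t^{1/2}.$$

In particular, accepted steps have length $O(t^{1/2})$, so Scheme 2.1 gives $\|\lambda_N\|\le\Lambda$ for small $t$. If $N\le ct^{-2/3}$ with $c$ small, then also $x_N\in U$. Induction on $N$ proves (b).

Now let $x_*$ be a local maximizer, so that $Z^THZ$ is negative definite. We claim that an accepted step $s$ from $x\in U$ to $x+s\in U$ satisfies

$$F(x+s)-F(x)\le C\|h(x)\|^2 . \tag{8.2}$$

The vector $s^n-s^t$ is feasible for the subproblem. Comparing its objective value with that of $s$ gives

$$g^Ts\le-(s^t)^TBs^n\le C\|h\|\|s\| .$$

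For $x,z\in U$, the matrix $\nabla_x^2l(z,\mu(x))$ is uniformly negative definite on the null space of $A(x)^T$. Taylor's theorem, (5.2) and (5.4) thus give

$$l(x+s,\mu(x))-F(x)\le C\|h\|\|s\|-c\|s\|^2 .$$

Changing the multiplier from $\mu(x)$ to $\mu(x+s)$ adds at most $C\|s\|(\|h\|+\|s\|^2)$. The cubic term is absorbed because $\|s\|=O(t^{1/2})$. Maximizing the resulting bound over $\|s\|$ proves (8.2).

The vector $\xi=x_0-x_*$ has norm of order $t$, and $A_*^T\xi=O(t^2)$. Hence

$$F(x_0)=f_*+\tfrac12\xi^TH\xi+o(t^2)\le f_*-ct^2 .$$

Also $\chi_0\ge ct$, so the algorithm does not stop at $x_0$ when $\epsilon/t$ is small.

Suppose that it stops at some $N\le ct^{-2/3}$, with $\epsilon\le t$. Then $F(x_N)\ge f_*-C\epsilon^2$, and

$$\Psi_N\ge F(x_N)-\|e_N\|^2/(4r_0)\ge f_*-Ct^2 .$$

Now (8.1) gives the sharper bound $\sum'\|h_k\|^2\le Ct^4$. Summing (8.2), we obtain

$$f_*-C\epsilon^2\le F(x_N)\le f_*-ct^2+Ct^4 .$$

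This is impossible when $t$ and $\epsilon/t$ are small, which proves (c). ■

**Proof of Theorem 4.3.** Put $\nu=\lambda_0-\mu_*$. For a constant $M$ to be chosen, let $E_t$ be the set of points $x$ near $x_*$ with

$$t<\|Z^Tg(x)\|<2t,\qquad \|h(x)+Mt^2\nu\|<\tfrac12Mt^2\|\nu\| .$$

Since (7.1) is a local diffeomorphism, $E_t$ is open and has volume of order $t^{n-m}t^{2m}$. Its points are at distance of order $t$ from $x_*$.

Let $x_0\in E_t$. By the hypothesis on $B_0$, (QP) has a unique solution, of norm $O(\chi_0)=O(t)$. For small $t$ this is the trial step, so $u_0=0$ and $|D_0|\le C_3t^2$. Once $t$ is small in terms of $M$, the constant $C_3$ can be taken independent of $M$. Also $e_0=\nu+O(t)$, and so

$$e_0^Th_0\le-\tfrac12M\|\nu\|^2t^2+O(t^3).$$

Choose $M=4(C_3+1)/\|\nu\|^2$. Then (5.1) gives $-Ct^2\le q_0\le-t^2$, while $V_0=\|h_0\|^2$ is of order $t^4$. Scheme 2.2 therefore raises the penalty parameter to a value of order $t^{-2}$. This proves (a), and Lemma 8.2 gives (b) and (c). ■

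**Proof of Corollary 4.4.** The upper bounds are Theorems 4.1 and 4.2. For the lower bounds, apply Theorem 4.3 with $U\subset\Omega$ and $t$ a sufficiently large constant multiple of $\epsilon$. ■

The multiplier error that starts this process can be created by the algorithm itself.

**Example 8.3.** In the variables $x=(y,z)$, let

$$f=\tfrac14z^4+y^2-\tfrac32y^2(1-z)^2,\qquad h=z+\tfrac12y^2(1-z).$$

The origin is stationary, with $\mu_*=0$ and $Z^THZ=-1$. The constraint is curved there because $h(y,0)=y^2/2$.

Use exact Hessians and $\Delta_0>1$. Start at $x_0=(t,1)$, where $h_0=1$, with the least-squares multiplier $\lambda_0=-1/(1-t^2/2)$. Then

$$\nabla f_0=(2t,1)^T,\qquad A_0=(0,\,1-t^2/2)^T,\qquad B_0=\begin{pmatrix}2&-\lambda_0t\\-\lambda_0t&3-3t^2\end{pmatrix}.$$

For small $t$ the QP step is used. It gives

$$x_0+s_0=\big(\tfrac12t+O(t^3),\,-\tfrac12t^2+O(t^4)\big),\qquad \hat\lambda_0=2+O(t^2).$$

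Up to terms $O(t^2)$, we have

$$q_0=-\tfrac32,\qquad r_0=3+\rho,\qquad Pred_0=\tfrac32+\rho,\qquad Ared_0=\tfrac94+\rho .$$

So the iteration is very successful. At the new point,

$$h_1=-\tfrac38t^2+O(t^4),\quad e_1=2+O(t^2),\quad g_1=(-\tfrac12t,0)^T+O(t^2),\quad B_1=\operatorname{diag}(1,0)+O(t).$$

The next QP step is $(t/2,0)^T+O(t^2)$. By (5.1),

$$q_1=\tfrac18t^2-\tfrac34t^2+O(t^3),\qquad\text{and so}\qquad r_1=\tfrac{80}9t^{-2}(1+O(t)).$$

Lemma 8.2 applies from iteration 1 onward. Thus the algorithm needs at least $ct^{-2/3}$ iterations whenever $\epsilon\le ct$.

## 9. Concluding Remarks

Under the assumptions of Corollary 4.4, the worst-case number of iterations is of exact order $\epsilon^{-2/3}$ on each fixed problem. The exponent does not depend on the dimensions or on the accuracy of the later model Hessians.

The slowdown comes from retaining a large penalty parameter after it has ceased to be needed. When the parameter is raised it is $O(\chi_k^{-2})$, and by Lemma 6.1 a value of that size still permits a radius of order $\chi_k$. It restricts the radius further only when the residual grows again. Scheme 2.4 removes the polynomial cost and keeps El-Alem's inexpensive multiplier.

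Several cases remain outside these results. We have not treated $\tau=1$, where the comparison step of Lemma 5.3 has no room to move tangentially. Distinct stationary values are used only in Lemma 7.1, and we do not know whether that assumption can be removed. At a saddle point, Theorem 4.3 bounds the time needed to leave a neighborhood, but it does not exclude stopping inside it. Finally, we do not claim that the powers of $L$ in Theorems 4.2 and 4.5 are the best possible.
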